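# THE COST OF MULTIPLE BRANCHING IN LINEAR BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Hansen, Jaumard, and Savard for linear bilevel programming branches either on the tightness of one follower's constraint (dichotomous branching) or on a logical relation among several (multiple branching). The smallest trees of the two kinds are compared. Let the follower have a fixed number $n\ge2$ of variables and $N$ constraints, and let the smallest dichotomous tree have $S$ nodes. With the relations of that algorithm, or with all irredundant relations, the smallest multiple branching tree has size $(N+S)^{n-1}$ in the worst case, up to a constant factor. When the relations given by all improving directions of the follower are admitted, redundant ones included, the worst-case exponent falls to $\Theta(\sqrt n)$. The upper bound concerns the existence of a tree. The matching examples have first-level constraints involving the follower's variables.

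**Key words.** bilevel programming, branch and bound, logical relations, lower bounds

**AMS(MOS) subject classifications.** 90C26, 90C57, 90C60

## 1. Introduction

In a linear bilevel program, a *leader* fixes some variables and a *follower* then chooses the others by solving a linear program. The problem is strongly NP-hard (Hansen, Jaumard, and Savard [9]) and remains NP-hard with one leader's variable (Sugishita and Carvalho [14]). It is polynomially solvable when the number $n$ of follower's variables is fixed (Deng [5]). Many exact methods enumerate implicitly the follower's constraints that are tight at the optimum (Fortuny-Amat and McCarl [8]; Bard and Moore [2]; Audet, Hansen, Jaumard, and Savard [1]).

The method of [9] rests on the following observation. If moving one variable would benefit the follower, then one of the constraints opposing that move must be tight. Such a *logical relation* can serve in tests. It can also serve for *multiple branching*, with one subproblem for each of its constraints. In the experiments of [9], pure multiple branching did much worse than the best *dichotomous* rule, which branches on one constraint at a time. We ask whether this loss is unavoidable, and how much of it can be removed by extending the supply of relations.

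Neither a better choice among the relations nor stronger relations help in the worst case. There are problems with dichotomous trees of linear size on which multiple branching needs order $N^{n-1}$ nodes, the largest possible order (Theorem 3.1). Weaker relations do help. If the observation above is applied to arbitrary improving directions, every dichotomous tree with $S$ nodes can be replaced by a multiple branching tree with
$$(NS)^{O(\min\{\sqrt n,\ \log S\})}$$
nodes (Corollary 4.4). Our main example shows that, for fixed $n$, the order $\sqrt n$ of this exponent cannot be reduced (Theorem 5.1). Both lower bounds hold for every rule of pure multiple branching, with the optimal value known and conditional tests performed exactly and free of charge. They do not cover the hybrid rules of [9], which can switch to dichotomous branching.

The closest earlier work we know is that of Hwang and Mitchell [10]. They separated exponentially two-way branching from branching on a whole domain in constraint satisfaction. The example of §3 is of that type, and its point is the exact exponent. In §§4 and 5 the branching sets are arbitrary half-spaces, and we know of no earlier bounds. For integer programs, lower bounds and comparisons of branching schemes are given by Basu, Conforti, Di Summa, and Jiang [3]; Dey, Dubey, and Molinaro [6]; and Dey, Dubey, Molinaro, and Shah [7].

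Trees and relations are defined in §2. The relations of [9] and the irredundant ones are treated in §3. The upper bound for directional relations is proved in §4, and the matching example is given in §5.

## 2. Formulation

We consider the linear bilevel program (LBP) of [9]. The leader maximizes a linear function of $(x,y)$ under linear first-level constraints, which may involve $y$. The vector $y\in\mathbb R^n$ must solve
$$\max_y\ dy\quad\text{subject to}\quad g_iy\le\beta_i(x),\qquad i=1,\dots,N, \tag{1}$$
where $d\ne0$ and the $\beta_i$ are affine. The *sign constraints* $y\ge0$ are included in (1), so $n=n_2$ and $N=m_2+n_2$ in the notation of [9]. Ties are resolved in the leader's favor. We assume that LBP has an optimal solution, of value $z^*$.

We call $g_i$ the *normal* of constraint $i$, and write $g_T$ for the family $(g_i)_{i\in T}$ and $T+i$ for $T\cup\{i\}$. A *support* is a minimal set $X$ with $d\in\operatorname{cone}(g_X)$. Its normals are linearly independent, and each has a positive coefficient in the expression of $d$. By duality, a feasible $y$ solves (1), i.e., is *rational*, if and only if its tight constraints contain a support.

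**2.1. Nodes and tests.** A *node* is a pair $(T,Z)$ of disjoint sets of constraints. They are those whose tightness variable $\alpha_i$ is fixed at 1 and at 0, respectively. The other constraints are *free*. The node stands for the supports that contain $T$ and miss $Z$.

Let $z(T)$ be the leader's optimal value when the follower's objective is deleted and the constraints of $T$ are made equalities. It is $-\infty$ if this program is infeasible. The node is *closed* if one of the following holds:

- (F1) $z(T)\le z^*$;
- (F2) $d\notin\operatorname{cone}(g_i: i\notin Z)$;
- (F3) the family consisting of $g_T$ and $d$ is linearly dependent.

The first two are the bounding and dual feasibility tests. Under (F3), the only support that can contain $T$ is $T$ itself, and if $T$ is a support then (F1) holds. So no support of a closed node yields a value above $z^*$.

A *fixation* moves a free $i$ to $Z$ if $(T+i,Z)$ is closed, or to $T$ if $(T,Z+i)$ is closed. A node is *fathomed* if some sequence of fixations closes it. These operations include the deductions made in [9] from penalties and from relations with at most one remaining term.

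An *extension* of $(T,Z)$ is a node $(T',Z')$ with $T'\supseteq T$ and $Z'\supseteq Z$. Extensions of closed nodes are closed. A fixation can therefore be repeated at any extension, unless it has already been made there or the extension is closed.

**2.2. Relations and trees.** A *relation* is a set $I$ meeting every support. It expresses the condition $\sum_{i\in I}\alpha_i\ge1$. It is *irredundant* if it is minimal. Every $\delta\in\mathbb R^n$ with $d\delta>0$ gives the *directional relation*
$$I(\delta)=\{i: g_i\delta>0\}.$$
By Farkas' lemma every relation contains a directional one. Hence irredundant relations are directional.

The *monotonicity relations* are those of [9, Theorem 4.1], written after the constraints of $T$ have been used to eliminate variables. They are directional too. Here $\delta$ moves one remaining variable in its improving sense and adjusts the eliminated ones.

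A *tree* has root $(\emptyset,\emptyset)$. At each node any fixations may be made, after which the node must be closed or be branched upon. The size of a tree is its number of nodes, so fixations are not counted.

In a *dichotomous* tree, the children of $(T,Z)$ are $(T+i,Z)$ and $(T,Z+i)$ for some free $i$.

In a *multiple branching* tree, a relation $I$ disjoint from $T$ is chosen and its free members are listed in any order $i_1,i_2,\dots$. As in [9], the children are
$$(T+i_j,\ Z\cup\{i_1,\dots,i_{j-1}\}),\qquad j=1,2,\dots. \tag{2}$$
We say that this child *picks* $i_j$. A direction $\delta$ is *available* at the node if $d\delta>0$ and $g_i\delta\le0$ for all $i\in T$.

For a class of relations, the *exponent* $e(n)$ is the infimum of the numbers $e$ with the following property. Every LBP with $n$ follower's variables and a dichotomous tree of size $S$ has a multiple branching tree, using that class, of size $O((N+S)^e)$. The implied constant may depend on $n$.

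A node that is not fathomed is *reduced* by moving to $Z$ all free $i$ with $g_i\in\operatorname{span}(g_T,d)$. These are fixations, by (F3). If all nodes are reduced before branching, then $|T|\le n-1$ throughout, and the tree has at most $nN^{n-1}$ nodes. At an unfathomed node $d\notin\operatorname{span}(g_T)$, so some monotonicity relation misses $T$, and so does an irredundant relation contained in it. Thus $e(n)\le n-1$ for all three classes.

## 3. Monotonicity and irredundant relations

The trivial bound is attained by linear max-min problems. The construction is a variant of the ordering principle of Krishnamurthy [11].

**THEOREM 3.1.** *For all $n\ge2$ and $q\ge1$ there is a linear max-min problem with coefficients in $\{0,\pm1\}$, $n$ follower's variables, and $N=n^2(n-1)q+n$, such that:*

(i) *some dichotomous tree has at most $2N+1$ nodes;*

(ii) *every multiple branching tree using monotonicity or irredundant relations has at least $(n-1)!\,q^{n-1}\ge (N/6n^2)^{n-1}$ nodes.*

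*Proof.* Consider the triples $a=(j,h,p)$ with $j,p\in\{1,\dots,n\}$, $p\ne j$, and $1\le h\le nq$. We say that $a$ lies in block $j$, has height $h$, and points to block $p$. It *conflicts* with every triple of block $p$ of height at least $h$. The leader chooses $x_a\in[0,1]$, with $x_a+x_{a'}\ge1$ for all conflicting pairs, and maximizes $-\sum_j y_j$. The follower maximizes $\sum_jy_j$ subject to $y\ge0$ and
$$y_j\le x_a\qquad\text{for every triple $a$ of block $j$.}$$

The supports consist of one triple from each block. The irredundant relations are therefore the blocks. So are the monotonicity relations, as eliminating one variable does not affect the others. Test (F2) holds exactly when $Z$ contains a block.

Let $T$ be a set of triples. If it has no conflict, then $z(T)=0$: take $y=0$, with $x=0$ on $T$ and $x=1$ elsewhere. If it has a conflict, then $z(T)\le-1$. Every support has a conflict, involving its lowest triple, so $z^*\le-1$. The triples $(j,n-j,j+1)$, $j<n$, have no conflict, and setting $x=0$ on them and $x=1$ elsewhere gives value $-1$. Hence $z^*=-1$.

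For (i), branch on the triples in order of nondecreasing height, always continuing in the 0-branch. In the 1-branch of $(j,h,p)$, the triples of block $p$ lower than $h$ are in $Z$, and the others can be fixed at 0. This branch is then closed by (F2), as is the last 0-branch.

For (ii), divide the heights into $n$ bands of $q$ consecutive values, numbered from the highest. Consider a node of depth $t-1\le n-2$. Assume that $T$ consists of the picks made so far, and that the $s$th pick lay in band $s$ and pointed to a block then unused. Call a triple *safe* if it lies in an unused block, points to an unused block, and belongs to a band numbered $t$ or more. Assume also that all safe triples are free. These assumptions hold at the root.

For a safe $a$, the set $T+a$ has no conflict and meets at most $n-1$ blocks, once each. So neither (F1) nor (F3) holds for it. Every unused block has at least two safe triples. It follows that the node is not closed, no safe triple can be fixed at 0, and nothing can be fixed at 1.

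The node is therefore branched upon, using an unused block. That block has $(n-t)q$ safe triples in band $t$. The corresponding children again satisfy the assumptions, since (2) affects only that block. Thus there are at least $(n-1)!\,q^{n-1}$ nodes of depth $n-1$. Finally, $(n-1)!\ge(n/6)^{n-1}$ and $N\le n^3q$. □

**COROLLARY 3.2.** *For monotonicity relations and for irredundant relations, $e(n)=n-1$ for all $n\ge2$.*

## 4. Directional relations

**4.1. Two geometric lemmas.** Both lemmas concern an unfathomed reduced node $(T,Z)$. Let $E=\operatorname{span}(g_T,d)$. No free constraint has its normal in $E$.

**LEMMA 4.1.** *There are available directions $\delta^+$ and $\delta^-$ such that $g_i\delta^+$ and $g_i\delta^-$ are nonzero and of opposite signs for every free $i$.*

*Proof.* Choose $\theta\in E^\perp$ with $g_i\theta\ne0$ for all free $i$. Choose $\theta'$ orthogonal to $g_T$ with $d\theta'=1$. Take $\delta^\pm=\pm\theta+\varepsilon\theta'$ with $\varepsilon>0$ small. □

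Thus $I(\delta^+)$ and $I(\delta^-)$ partition the free constraints. Moreover, $\delta^-$ remains available at every child obtained by branching on $I(\delta^+)$.

The next lemma rotates a hyperplane, as in the gift wrapping method of Chand and Kapur [4].

**LEMMA 4.2.** *Let $\delta$ be available and let $W\subseteq I(\delta)$ consist of free constraints. Then $W$ has an ordering $w_1,w_2,\dots$ with the following property. For each $j$ there is a direction $\delta_j$, available for $T+w_j$, such that $g_{w_l}\delta_j>0$ whenever $l>j$ and $g_{w_l}\notin\operatorname{span}(E,g_{w_j})$.*

*Proof.* It suffices to find $w_1$ and $\delta_1$, and then to repeat the argument with $W\setminus\{w_1\}$ and the same $\delta$.

Put $\bar g_w=g_w/(g_w\delta)$. Choose $\theta\in E^\perp$ such that some $\bar g_w\theta$ is positive, and such that $\bar g_w\theta=\bar g_{w'}\theta$ only if $\bar g_w-\bar g_{w'}\in E$. A generic $\theta$ or its opposite will do. Let $w_1$ maximize $\bar g_w\theta$, and set $\delta_1=\delta-\theta/(\bar g_{w_1}\theta)$.

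This direction has the same products with $g_T$ and $d$ as $\delta$, and $g_{w_1}\delta_1=0$. Also $\bar g_w\delta_1\ge0$ for all $w\in W$, with equality only if $\bar g_w-\bar g_{w_1}\in E$. □

**4.2. Simulation.** We cut the dichotomous tree along paths of large subtrees, in the manner of Sleator and Tarjan [13].

**THEOREM 4.3.** *Let an LBP have a dichotomous tree of size $S$, and let $K,R$ be positive integers with $(K+1)^R\ge S$. Then it has a multiple branching tree, using directional relations, of size at most $nK^n(nN)^{5R}$.*

*Proof.* Call the nodes of the dichotomous tree *positions*. A node of the new tree *reaches* a position if it agrees with all branching decisions leading there. By §2.1, a node that reaches a leaf is fathomed.

At each node of the new tree we stop if the node is fathomed. Otherwise we reduce it, make no other fixation, and branch as described below. Children will be called *cheap* or *costly*, and a node will have at most $K$ cheap children.

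The construction proceeds in rounds. A round starts from a node reaching a position $\nu$ with $s\ge2$ leaves below it. Among $\nu$ and its descendants, call a position *heavy* if its subtree has more than $s/(K+1)$ leaves. There are at most $K$ lowest heavy positions, so at most $K-1$ positions have two heavy children. Let $W$ be the set of constraints branched upon at these positions.

*a. Fixing $W$.* This step ends as soon as $W$ has no free member.

Branch on $I(\delta^+)$ from Lemma 4.1, listing the members of $W$ first. Children that pick a member of $W$ are cheap, and at them we start again with new directions $\delta^\pm$. The other children are costly. At such a child, all free members of $W$ lie in $I(\delta^-)$, and $\delta^-$ is available.

From there on, branch on an available direction whose relation contains all free members of $W$. List these first, in the order of Lemma 4.2. A child that picks one of them is cheap, and after reduction the lemma provides the next direction. The other children are costly, and at them all of $W$ is fixed.

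Any path thus has at most two costly children in this step.

Now define a *route* from $\nu$. At a position with two heavy children, follow the value just fixed. At a position with one heavy child, go to that child. At a position whose children are both not heavy, go to either and stop. Stop also at a leaf.

*b. The zeros of the route.* Let $Q$ be the set of free constraints that the route fixes at 0, in route order. Take $\delta^\pm$ from Lemma 4.1. Branch on $I(\delta^+)$ and then, at every child, on $I(\delta^-)$. Each time list the members of $Q$ first, in route order. All these children are costly.

At a resulting node, consider the first member $i$ of $Q$ outside $Z$, if there is one. It occurred in one of the two lists. Its predecessors in that list are in $Z$, so none was picked. No later member was picked, since $i\notin Z$. Hence $i\in T$. Consequently, among all constraints that the route fixes at 0, the first one outside $Z$, if any, is in $T$. This remains true at all extensions.

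*c. The ones of the route.* Consider the first decision of the route that the current node does not yet agree with. If there is none, or if the node contradicts it, the round ends. Otherwise its constraint $i$ is free, and by step b the route fixes it at 1.

Branch on the relation of Lemma 4.1 that contains $i$, listing $i$ first. The first child is cheap, and there we repeat step c. The other children are costly. They have $i\in Z$, so the round ends at them.

At the end of the round the node reaches either the end of the route or a position where it first leaves the route. By step a, it cannot leave the route at a position with two heavy children. It therefore reaches a leaf or a position with at most $s/(K+1)$ leaves.

Hence at most $R$ rounds occur on any path, with at most $5R$ costly children. Paths have length at most $n-1$. The number of nodes is thus at most
$$nK^n\sum_{j\le5R}\binom{n-1}{j}N^j\le nK^n(nN)^{5R}.\qquad\square$$

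**COROLLARY 4.4.** *An LBP with a dichotomous tree of size $S\ge2$ has a multiple branching tree, using directional relations, of size at most*
$$n\cdot\min\left\{(nN)^{5\lceil\log_2S\rceil},\ S^{\sqrt n}(nN)^{5\lceil\sqrt n\rceil}\right\}.$$

*Proof.* Take $K=1$ and $R=\lceil\log_2S\rceil$, or $R=\lceil\sqrt n\rceil$ and $K=\lfloor S^{1/R}\rfloor$. □

For the problems of Theorem 3.1 with $q=1$, irredundant relations require $2^{\Omega(N^{1/3})}$ nodes, whereas directional ones require only $N^{O(\log N)}$. Restricting branching to the strongest relations can thus be very harmful.

## 5. An example

We now show that the square root is the true order.

**THEOREM 5.1.** *Fix $r\ge1$ and $n\ge2r^2+9r+5$. For every integer $q\ge2$ there is an LBP with rational data, $n$ follower's variables, and $N=\Theta(q^{2r+1})$, such that:*

(i) *some dichotomous tree has $O(q^{4r})$ nodes;*

(ii) *every multiple branching tree using directional relations has at least $q^{2r^2}$ nodes.*

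*The leader has $O(N)$ variables and $O(N^3)$ constraints, some involving $y$. The implied constants depend only on $n$.*

The follower's constraints will include the vertices of a large tree, which dichotomous branching descends level by level. A multiple branching rule that handles one level at a time pays a factor $q^{2r}$ at least every other level. A rule that tries to handle several levels together can be made to pay a factor $q^2$ as many as $r^2$ times.

**5.1. Construction.** Put $\tau=r^2+3r$, $k=2\tau+4$, and $m=n-k\ge3r+1$. Define
$$C=4\tau+3,\qquad \rho_*=64^{-\tau},\qquad \eta=\rho_*^{k+1}/4,\qquad U=2(2/\eta)^r,\qquad \gamma=1/(16U).$$
Note that $\eta,\gamma\le\rho_*/2$. Norms are Euclidean and balls are closed.

Let $d_0$ be the first unit vector of $\mathbb R^k$. Choose a finite set $\Lambda$ of rational points of the unit ball of $\mathbb R^k$, called *labels*, with two properties:

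- every point of the ball is within $\gamma$ of a label;
- any $k$ vectors among $d_0$ and the labels are linearly independent.

A *cap* is a set $H(\delta)=\{\lambda\in\Lambda:\lambda\delta>0\}$ with $d_0\delta>0$. None of these objects depends on $q$.

The follower's space is $\mathbb R^k\times\mathbb R^m$, and $d=(d_0,1,\dots,1)$. Besides the sign constraints there are three kinds of constraints.

- *Vertices.* Take a rooted tree with all leaves at depth $2r+1$. For every $\lambda\in\Lambda$ and $j\in\{1,\dots,m\}$, each nonleaf has $Cq$ *sons* with label $\lambda$ and *pointer* $j$. The root has pointer 1. Every vertex except the root is a constraint with normal $(\lambda,0)$, where $\lambda$ is its label.
- *Fillers.* For every label $\lambda$ there is a *class* of $Cq^{2r}$ constraints with label $\lambda$ and normal $(\lambda,0)$.
- *Switches.* For every $j\in\{1,\dots,m\}$ and every cap $H$ there is a class of $Cq^{2r}$ constraints with cap $H$ and normal $(0,e_j)$. The switches with a given $j$ form *block* $j$.

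Thus $N=\Theta(q^{2r+1})$. Let $P(v)$ be the set of vertices on the path from the root to $v$, the root excluded. The following sets are *conflicts*:

- $P(v)$, where $v$ is a leaf;
- $P(v)\cup\{w,u\}$, where $v$ is not a leaf, $w$ is a switch of the block to which $v$ points, and $u$ is a vertex or filler that has its label in the cap of $w$ and is not a son of $v$.

Each vertex, filler, or switch $i$ has its own leader's variable $x_i$ and reads $g_iy\le g_i\mathbf 1+x_i$. The leader maximizes one more variable $x_0$ subject to
$$y=\mathbf 1,\qquad 0\le x\le\mathbf 1,\qquad x_0\le\sum_{i\in X}x_i\quad\text{for every conflict }X.$$

**LEMMA 5.2.** *Test* (F1) *holds exactly when $T$ contains a conflict or a sign constraint. Moreover, Theorem* 5.1(i) *holds.*

*Proof.* When $y=\mathbf 1$, the slack of constraint $i$ is $x_i$. So $z(T)=-\infty$ if $T$ contains a sign constraint. Otherwise $z(T)$ is 0 or 1, according as $T$ contains a conflict or not.

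Let $X$ be a support without sign constraints, and let $v$ be a deepest vertex with $P(v)\subseteq X$. If $v$ is a leaf, $X$ contains a conflict. If not, $X$ contains a switch $w$ of the block to which $v$ points, with some cap $H(\delta)$. It also contains a member $u$ of the relation $I((\delta,0))$. By the choice of $v$, this $u$ is not a son of $v$, so again $X$ contains a conflict. Since $(x,y)=(0,\mathbf 1)$ is feasible and rational, $z^*=0$. This proves the first assertion.

The dichotomous tree treats a vertex $v$, starting with the root, at a node with $T=P(v)$. If $v$ is a leaf, the node is closed. Otherwise branch successively on the sons of $v$, treating each son in its 1-branch. When all sons are in $Z$, branch successively on the switches of the block to which $v$ points.

In the 1-branch of a switch with cap $H(\delta)$, either the node is already closed or every member of $I((\delta,0))$ outside $Z$ can be fixed at 0. Then (F2) holds. It holds in the last 0-branch too. There are $O(q^{2r})$ nonleaves, each causing $O(q^{2r})$ branchings. □

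**5.2. States.** Fix any multiple branching tree using directional relations. We describe walks down this tree and count the choices they offer, as in the game of Pudlák and Impagliazzo [12].

A *state at time $t$* consists of a node $(T,Z)$ and the following data:

- a path $v_0,\dots,v_\ell$ of vertices from the root $v_0$, where $v_i$ has label $\lambda_i$ for $i\ge1$;
- a list $L$ of labels, and a proper subspace $V$ of $\mathbb R^k$ containing $d_0$ and $L$;
- a ball $B$ of radius $64^{-t}$, contained in the unit ball.

For $1\le i\le\ell+1$, the block of *level* $i$ is the one to which $v_{i-1}$ points. The level is *active* if $T$ contains a switch of that block. If level $\ell+1$ is active, the state also specifies a *promised* label $\lambda_{\ell+1}$. Otherwise $\lambda_{\ell+1}$ is undefined. A block is *fresh* if it belongs to no level and misses $T$.

A unit vector $\delta\in\mathbb R^k$ is *suitable* for an inactive level $i$ if:

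- $d_0\delta>0$, and the orthogonal projection of $\delta$ on $V$ has norm at most $\rho_*$;
- $\lambda\delta=0$ for every $\lambda\in L$ other than $\lambda_i$;
- $\lambda_i\delta\ge\eta$, in case $\lambda_i$ is defined.

The following conditions will be maintained.

**(I1)** The set $T$ has $t$ members. They are $v_1,\dots,v_\ell$, some fillers, at most one switch per block, and some *decoys*. A decoy is a vertex $v$ with $P(v)\not\subseteq T$. Different levels have different blocks.

**(I2)** The labels of the members of $T$, and the promised label if any, are all different. They form the list $L$, which has at most $t$ entries. Each entry is at distance at least $\rho_*$ from the span of $d_0$ and the earlier entries.

**(I3)** For every active level $i$, the state specifies a unit vector $\delta_i$ such that the switch of that level in $T$ has cap $H(\delta_i)$, and
$$\lambda_i\delta_i\ge\eta,\qquad \lambda_j\delta_i=0\ \ (j<i),\qquad \lambda\delta_i\le0\ \ \text{for all }\lambda\in(L\setminus\{\lambda_i\})\cup B.$$

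The last condition concerns the constraints kept in reserve. The following classes are *watched*:

- the filler classes whose label $\lambda$ is at distance at least $1/4$ from $\operatorname{span}(d_0,L)$ and has $\lambda\delta_i\le0$ for all active $i$;
- all classes of fresh blocks;
- in the block of an inactive level, the classes with a cap $H(\delta)$ for some $\delta$ suitable for that level.

A member of a watched class has *weight* $q^{-2r}$.

A son of $v_\ell$ is *good* if its subtree misses $T$, it points to a fresh block, and its label is the promised one or, if none is promised, lies in $B\setminus L$. A proper descendant of a good son is good if its own label lies in $B\setminus L$. A good vertex $j$ levels below $v_\ell$ has weight $q^{-j}$.

**(I4)** In each watched class, the members in $Z$ have total weight at most $t$. The good vertices in $Z$ have total weight at most $3t$.

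Initially $T$, $Z$, and $L$ are empty, $\ell=0$, $V=\operatorname{span}(d_0)$, and $B$ is the unit ball. Moves will be made only from states in which
$$t<\tau,\qquad \ell\le2r-1,\qquad\text{and $T$ has fewer than $r$ switches.} \tag{3}$$

**LEMMA 5.3.** *In a state satisfying* (I1)–(I4) *and* (3), *the following hold.*

(a) *Neither* (F1) *nor* (F3) *holds for $T$, or for $T+u$ with $u$ watched or good.*

(b) *In each watched class, the free members have total weight at least 3. If a label is promised, so do the free good sons.*

(c) *Every block that misses $T$ has a watched class.*

(d) *The vector $d$ lies in the cone generated by the normals of $T$, of the watched classes, and, if a label is promised, of the good sons.*

*Proof.* (a) The labels in $T+u$ are distinct and number fewer than $k$, and its switches lie in distinct blocks. By the choice of $\Lambda$, (F3) fails.

The only sets $P(v)$ contained in $T+u$ are $P(v_0),\dots,P(v_\ell)$ and, if $u$ is a good son, $P(u)$. None ends at a leaf, by (3). No conflict in $T+u$ is built on $P(u)$, since $u$ points to a fresh block.

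A conflict built on $P(v_{i-1})$ needs a switch of level $i$. By (I3), or by suitability if that switch is $u$, the only label of $T+u$ that can lie in its cap is $\lambda_i$. This label is carried in $T+u$ only by a son of $v_{i-1}$. So there is no conflict, and (F1) fails. The same argument applies to $T$.

(b) A watched class misses $T$ and has weight $C$, of which at most $\tau$ is in $Z$. At most $3r$ blocks are not fresh, so a fresh block exists. There are $Cq$ sons with that pointer and the promised label. At most $\tau$ of them have a subtree meeting $T$, and at most $3\tau q$ of the others are in $Z$. At least $3q$ remain.

(c) We need a suitable vector for each inactive level $i$. By (I2), $d_0$ and the entries of $L$ span a parallelepiped of volume at least $\rho_*^k$. As their norms are at most 1, each is at distance at least $\rho_*^k$ from the span of all the others. The dual basis in their span therefore has norms at most $\rho_*^{-k}$.

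Add the dual vector of $d_0$ and, if $\lambda_i$ is defined, that of $\lambda_i$, and multiply by $\eta$. The result lies in $V$ and has norm at most $\rho_*/2$. Adding a vector of $V^\perp$ to make the norm 1 gives a suitable vector.

(d) Start with $p=d_0$. For each active level $i$, in decreasing order, replace $p$ by $p-\eta^{-1}(|p|+1)\lambda_i$. By (I3), this makes $p\delta_i\le-1$ and leaves $p\delta_j$ unchanged for active $j>i$. It multiplies $|p|+1$ by at most $2/\eta$. Hence in the end
$$d_0=p+\sum_{i\text{ active}}u_i\lambda_i,\qquad u_i\ge0,\qquad |p|\le U,\qquad p\delta_i\le-1\ \text{ for all active }i.$$

Since $\tau+r+1<k$, there is a vector $p'$ of norm $2U$ orthogonal to $d_0$, to $L$, and to all the $\delta_i$. Consider $p_\pm=(p\pm p')/(4U)$. These points have norm at most $3/4$, lie at distance $1/2$ from $\operatorname{span}(d_0,L)$, and satisfy $p_\pm\delta_i\le-4\gamma$. So every label within $4\gamma$ of either point has a watched filler class.

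Each of $p_\pm$ lies in the convex hull of these labels. Indeed, for any unit vector $\theta$, a label $\lambda$ within $\gamma$ of $p_\pm+2\gamma\theta$ has $(\lambda-p_\pm)\theta>0$, so no hyperplane separates the point from them.

As $p=2U(p_++p_-)$, the vector $(d_0,0)$ lies in the stated cone. By (c), so does every $(0,e_j)$. □

By (b) and (d), test (F2) fails even if one more free constraint is put in $Z$. With (a), this shows that the node is not closed, that nothing can be fixed at 1, and that no watched or good constraint can be fixed at 0. Fixations therefore preserve (I1)–(I4), and the tree must branch at this node.

**5.3. Moves.** Let the tree branch on $I(\xi)$, and let $\xi_0$ be the component of $\xi$ in $\mathbb R^k$. A move has three steps.

*a. Shrinking the ball.* Let $B$ have center $c$ and radius $\rho$, so that $\rho\ge64\rho_*$. Put $f=-\xi_0/|\xi_0|$, or $f=0$ if $\xi_0=0$. Choose a unit vector $f'$ orthogonal to $d_0$, $L$, $c$, and $\xi_0$. Set
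$$c'=c+\rho(f+f')/4,$$
and add $c'$ to the generators of $V$. Let $B_1$ and $B_2$ be the balls with center $c'$ and radii $\rho/16$ and $\rho/8$. Then $B_2\subseteq B$, and every $\lambda\in B_2$ satisfies
$$\operatorname{dist}(\lambda,\operatorname{span}(d_0,L))\ge\rho/8,\qquad \lambda\xi_0\le c\,\xi_0. \tag{4}$$

A move adds at most two generators to $V$, namely $c'$ and one label. So $\dim V\le2\tau+1<k$ throughout. Enlarging $V$ only removes watched classes, and Lemma 5.3 still applies.

The *near candidates* are the good sons with the promised label or, if none is promised, those with a label in $B_1$. The *far candidates* are the proper descendants of near candidates with a label in $B_2$. All candidates are good.

*b. Reading the list.* Consider the following disjoint *groups*: each watched class, the near candidates, and the far candidates. Read the list in (2) from its beginning. Stop as soon as the members read from some group have total weight at least 1.

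This must happen. Since $\xi$ is available, Lemma 5.3(d) shows that $I(\xi)$ contains a whole watched class, or that a label is promised and $I(\xi)$ contains all good sons. In either case Lemma 5.3(b) supplies enough weight.

At the stop, the weight read is at most 2 for the far candidates and at most 1 for every other group. We pick one of the members read from the group that caused the stop. By (2), only constraints that have been read are added to $Z$.

*c. Updating the state.* Unless stated otherwise, the new ball has center $c'$. Its radius is always $\rho/64$. A label appended to $L$ is also added to the generators of $V$.

*Large move.* The group is a watched class. Any of the $q^{2r}$ members read may be picked. If it is a filler, append its label to $L$. If it is a switch of a fresh block, nothing more is done.

Otherwise it is a switch of an inactive level $i$, with cap $H(\delta)$ for a suitable $\delta$. Set $\delta_i=\delta$ and center the new ball at $c'-(\rho/32)\delta$. This ball lies in $B_1$. As $|c'\delta|\le\rho_*\le\rho/64$, all its points have a nonpositive product with $\delta$.

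If $i=\ell+1$, also promise a label $\lambda_{\ell+1}$ within $\gamma$ of $c'+(\rho/32)\delta$, and append it to $L$. This label lies in $B_1$, and
$$\lambda_{\ell+1}\delta\ge\rho/32-\rho_*-\gamma\ge\eta.$$

*Decoy move.* The group is that of the far candidates. At least $q^2$ have been read, and any of them may be picked. Append its label to $L$.

*Descent.* The group is that of the near candidates, of which $q$ have been read. The far candidates that are in $Z$ or have been read weigh at most $3t+2$ in total. Among the $q$ sons, pick one below which they weigh at most $(3t+2)/q$. It becomes $v_{\ell+1}$.

If no label was promised, we call the descent *unpromised*. In that case append the son's label to $L$, and center the new ball at this label. In either case the new ball lies in $B_2$.

**LEMMA 5.4.** *Every move preserves* (I1)–(I4). *An unpromised descent can be followed only by a large move.*

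*Proof.* A picked vertex lies in the subtree of a good son, which missed $T$. So earlier decoys remain decoys, and a picked far candidate is one. A picked son points to a fresh block, and a picked switch lies in a block that missed $T$. This gives (I1).

A label appended to $L$ belongs to $B_2$ or to a watched filler class. Condition (I2) follows from (4) or from the definition of these classes.

Such a label, and every point of the new ball, has a nonpositive product with each earlier $\delta_i$. For a newly active level, (I3) follows from suitability and the computations in step c.

No class becomes watched that was not watched before. This is clear for fillers and for blocks that were fresh. For an inactive level, a vector suitable after the move was suitable before it. This includes the case in which its label has just been defined, since that label was not in the old list $L$. Each watched class loses weight at most 1, which gives the first half of (I4).

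After a large or decoy move, the new ball and any newly promised label lie in $B_1$. So every good vertex was a candidate, and the weight in $Z$ grows by at most 3. After a descent, every good vertex was a far candidate below the picked son. Weights are multiplied by $q$, so the weight in $Z$ is at most $3t+2$. This completes (I4).

Finally, after an unpromised descent the center $c$ is the label of a member of $T$. The next direction is available, so $c\,\xi_0\le0$. No label is promised at that time, so all candidates have labels in $B_2$. By (4), none lies in $I(\xi)$, and the next move is large. □

**5.4. Counting.**

*Proof of Theorem* 5.1. Part (i) is in Lemma 5.2. For (ii), make moves until $r$ large moves or $r^2$ decoy moves have occurred.

We check that (3) holds until then. Each unpromised descent, unless it is the latest move, is followed by a large move. Each other descent is preceded by the large move that made its level active. While fewer than $r$ large moves have occurred, there are thus at most $r+(r-1)$ descents. So $\ell\le2r-1$, and
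$$t\le(r-1)+(r^2-1)+(2r-1)<\tau.$$
Switches are picked only in large moves. Hence (3) holds, and the walk can always be continued to its end.

Now choose uniformly among the permitted picks at each large or decoy move, and make all other choices by a fixed rule. Different picks lead into disjoint subtrees. Each final node is therefore reached with probability at most
$$\max\{(q^{-2r})^{r},\ (q^{-2})^{r^2}\}=q^{-2r^2}.$$
There are at least $q^{2r^2}$ such nodes. □

**COROLLARY 5.5.** *For directional relations, with first-level constraints on $y$ allowed,*
$$\sqrt{n/8}-2\le e(n)\le6\sqrt n+5.$$

*Proof.* The upper bound follows from Corollary 4.4. The lower bound is trivial for $n<32$. For $n\ge32$, apply Theorem 5.1 with $r=\lfloor\sqrt{n/2}\rfloor-3$. Then $N+S=O(q^{4r})$, and letting $q$ tend to infinity gives $e(n)\ge r/2$. □

The constant in front of $\sqrt n$ remains undetermined. We also do not know whether the same order holds for problems whose first-level constraints do not involve $y$.
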